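# The Optimal Sum of Squares Regret for Stochastic Linear Optimization under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic linear optimization under bandit feedback, a learner repeatedly picks a point from a fixed compact set $D\subset\mathbb R^n$ and observes a cost in $[-1,1]$ whose mean is an unknown linear function of that point. Dani, Hayes and Kakade [2008] derived both of their regret upper bounds from one estimate: with high probability, the squares of the first $T$ instantaneous regrets sum to $O(n^2\log^3T)$. We determine, up to absolute constants, how far this estimate can be improved.

Let $n\ge2$, $T\ge1$ and $\delta\le1/8$, and put $L=\ln(1/\delta)$ and $\lambda=\ln(1+T/(nL))$. In the worst case over decision sets, the best bound that can hold with probability $1-\delta$ has order

$$n^2\ln\Big(1+\frac T{n^2}\Big)+\frac{nL\lambda}{\ln(e+\lambda)}.$$

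On the sphere, the last denominator becomes $\sqrt{1+\lambda}$. In expectation, only the first term remains. Thus, in fixed dimension with $\delta=1/T$, the optimal rate is $\log^2T/\log\log T$ in the worst case and $\log^{3/2}T$ on the sphere, whereas every fixed finite set admits $O(\log T)$. Our hard decision sets depend on neither $T$ nor $\delta$. We also prove a trade-off on the sphere: at high confidence, a stronger time-uniform bound on the cumulative regret forces a larger sum of squares.

## 1 Introduction

In the multi-armed bandit problem of Robbins [1952], a learner chooses repeatedly among finitely many options and sees only the cost of the option chosen. When the options are routes, schedules or mixtures of treatments, there are too many to try one at a time. Auer [2002] and Dani et al. [2008] therefore studied decisions that are vectors, with expected costs given by an unknown linear function.

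The analysis of Dani et al. is organized around one quantity. If $r_t$ is the excess expected cost on round $t$, their Theorem 4.2 bounds

$$S_T=\sum_{t=1}^Tr_t^2 .$$

Such a bound has several consequences. The cumulative regret on any set of $t$ rounds before the horizon is at most $\sqrt{tS_T}$. If every suboptimal decision played has excess cost at least $\Delta$, the cumulative regret is at most $S_T/\Delta$. For every $\varepsilon$, at most $S_T/\varepsilon^2$ rounds have excess cost above $\varepsilon$.

Their lower bound concerns only cumulative regret, and leaves the optimal size of $S_T$ open. In fixed dimension $S_T$ is polylogarithmic, so the logarithmic factors make up its entire growth rate. This paper determines them.

### 1.1 Summary of Results and Comparison to Previous Work

Write $L=\ln(1/\delta)$ for the failure probability $\delta$. The confidence sets of Abbasi-Yadkori et al. [2011] improve the bound of Dani et al. to $O(n\ln T\,(n\ln T+L))$. The usual analysis of phased elimination [Lattimore and Szepesvári, 2020, Chapter 22] gives $O(n\ln T\,(n+L+\ln\ln T))$, and hence $O(n^2\ln T+n\ln^2T)$ in expectation. These are the best earlier bounds we know. Wang [2026] recently removed all logarithms from the expected cumulative regret of phased elimination, but the same accounting applied to his confidence schedule still leaves $n\ln^2T$ in the sum of squares.

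First, we give a deterministic algorithm that does not know the horizon and reduces the coefficient of $L$ from $n\ln T$ to $n\ln T/\ln\ln T$. With another setting of its parameter, it has $\mathbb E S_T=O(n^2\ln(1+T/n^2))$. We make no claim of computational efficiency.

The algorithm builds on BARBAR [Gupta et al., 2019], which never eliminates an arm and samples each in inverse proportion to its squared estimated gap. Our gap estimate is essentially theirs. Experimental designs rescaled by estimated gaps appear in Wagenmaker et al. [2021]. We add a limit on how fast the gap estimates may move. Individual phases can then be run at low confidence, and the error behaves like a random walk with negative drift, as in noisy search [Feige et al., 1994].

Second, we show that $n\ln T/\ln\ln T$ is the correct coefficient. The example is a single convex body in each dimension, whose extreme points approach the origin at a factorial rate. The other term, $n^2\ln T$, is also necessary. In expectation, this last fact essentially follows from Hardy's inequality and the fixed-prior lower bounds of Dani et al. [2008] or Rusmevichientong and Tsitsiklis [2010]. We prove the version in probability that we need.

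Third, we solve the problem on the sphere, where the optimal coefficient of $L$ is $n\sqrt{\ln T}$ for large $T$.

Our confidence lower bounds use a standard change of measure [Kaufmann et al., 2016], applied to high-probability regret as in Gerchinovitz and Lattimore [2016]. The additional step is to charge tests at many different scales to a single budget.

### 1.2 The Price of High Confidence

For a fixed decision set and $\delta=1/T$, the results are as follows.

| Setting | Sum of squares regret |
|---|---|
| Any set, Dani et al. [2008] | $O(\ln^3T)$ |
| Any set, best earlier bound | $O(\ln^2T)$ |
| Worst set, this paper | $\Theta(\ln^2T/\ln\ln T)$ |
| Sphere, this paper | $\Theta(\ln^{3/2}T)$ |
| Finite set, by arm elimination [Even-Dar et al., 2006] | $O(\ln T)$ |

In expectation, the sphere and the worst set both have rate $\ln T$. The difference between them is therefore due to the demand for confidence.

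That demand also puts two goals in conflict. Suppose an algorithm on the sphere guarantees, with probability $1-\delta$, that $S_T\le B$ and that its cumulative regret is at most $\sqrt{At}$ at every time $t\le T$. We show that $AB=\Omega(n^2L^2\ln(T/A))$ when $A\ge1$ and $T/A$ is large. For $L\ge n+\ln\ln T$, phased elimination has $A=O(nL)$. Any algorithm that matches this must pay the full product $nL\ln(T/(nL))$ in $B$. In particular, a sharper analysis of that algorithm could not give our upper bound.

## 2 Preliminaries

Let $n\ge2$, and let $D\subset\mathbb R^n$ be compact and span $\mathbb R^n$. On round $t$ the learner picks $x_t\in D$ and observes $\ell_t\in[-1,1]$. Given the past and $x_t$, the cost $\ell_t$ has mean $\mu\cdot x_t$, where $\mu$ is fixed and $|\mu\cdot x|\le1$ on $D$. We call any such cost process a *problem on $D$*.

The *binary problem* with mean $\mu$ has $\ell_t\in\{-1,1\}$, and we write $\mathbb P_\mu$ and $\mathbb E_\mu$ for it. Our upper bounds hold for all problems. Our lower bounds, like that of Dani et al., use binary problems, in which only the mean cost is required to be linear.

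Define

$$r_\mu(x)=\mu\cdot x-\min_{y\in D}\mu\cdot y,\qquad R_T=\sum_{t\le T}r_\mu(x_t),\qquad S_T=\sum_{t\le T}r_\mu(x_t)^2 .$$

Note that $0\le r_\mu\le2$. Let $x^*$ be an optimal decision. The *gap* $\Delta$ is the infimum of $r_\mu$ over the suboptimal extreme points of the convex hull of $D$.

Given $D$, $T$ and $\delta$, an algorithm *achieves* $(A,B)$ if, on every problem on $D$, with probability at least $1-\delta$,

$$R_t\le\sqrt{At}\ \text{ for all }t\le T,\qquad\text{and}\qquad S_T\le B.$$

By Cauchy–Schwarz, guaranteeing $S_T\le B$ is the same as achieving $(B,B)$. Let $B^*(D,T,\delta)$ be the infimum of such $B$ over all algorithms, which may be randomized and may know $T$ and $\delta$.

Throughout,

$$L=\ln\frac1\delta,\qquad \lambda_0=\ln\Big(1+\frac T{n^2}\Big),\qquad \lambda=\ln\Big(1+\frac T{nL}\Big),\qquad d=n-1 .$$

The Euclidean unit sphere in $\mathbb R^n$ is $\mathbb S$, and $v^\dagger$ is the transpose of $v$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

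## 3 Main Results

### 3.1 The Algorithm

Both of our algorithms use the following subroutine. Its inputs are a scale $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, an integer $m\ge n^2$, and a continuous function $g:D\to[\varepsilon,\infty)$, which is a guess for $r_\mu+\varepsilon$.

> **Phase$(g,\varepsilon,m)$**
>
> 1. Choose a distribution $\pi$ on at most $n^2$ points of $D$ such that $M=\sum_y\pi(y)yy^\dagger/g(y)^2$ is invertible and $x^\dagger M^{-1}x\le n\,g(x)^2$ on $D$.
> 2. Play each point $y$ in its support $\lceil m\pi(y)/g(y)^2\rceil$ times.
> 3. Play a minimizer of $g$ until the phase has lasted $2m/\varepsilon^2$ rounds.
> 4. Return the least squares estimate of $\mu$ from this phase alone.

The distribution exists by the Kiefer–Wolfowitz theorem (Theorem 6.1), applied to $\{x/g(x):x\in D\}$. Step 2 takes at most $m/\varepsilon^2+n^2\le2m/\varepsilon^2$ rounds. All decisions of a phase are fixed at its start.

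> **Algorithm 3.1: ClippedDesign$(D,\delta)$**
>
> Replace $D$ by the closure of the set of extreme points of its convex hull. Set $g_1\equiv2$.
>
> For $k=1,2,\dots$:
>
> - $\varepsilon_k=2^{1-k}$, $\quad s_k=1+\lceil L/\ln(2k)\rceil$, $\quad m_k=2^{14}n(n+s_k)$
> - $\widehat\mu_k=\text{Phase}(g_k,\varepsilon_k,m_k)$
> - $U_k(x)=\widehat\mu_k\cdot x+g_k(x)/16$
> - $h_k(x)=U_k(x)-\min_DU_k+\varepsilon_k/2$
> - $g_{k+1}(x)$ is the point of the interval $[g_k(x)/4,\ 2g_k(x)]$ nearest to $h_k(x)$

The initial replacement leaves a compact spanning subset of $D$ with the same optimal value. By induction, $g_k$ is continuous and at least $\varepsilon_k$.

The confidence parameter $s_k$ is about $L/\ln k$, which is too small to ensure that every phase succeeds. The clipping limits the damage of each failure, and later successes repair it. Spoiling the total over $K$ phases takes order $\ln K$ failures, which is where we gain that factor.

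### 3.2 Upper Bounds

**Theorem 3.1.** *(High Probability Upper Bound) Let $0<\delta<1$. On every problem on every $D$, ClippedDesign$(D,\delta)$ satisfies*

$$\mathrm{Prob}\left(\forall T\ge1,\ \ S_T\le C\Big(n^2\lambda_0+\frac{nL\lambda}{\ln(e+\lambda)}\Big)\right)\ge1-\delta .$$

For expected regret we take $\delta=1$, so that $s_k=1$.

**Theorem 3.2.** *(Expected Upper Bound) On every problem on every $D$, and for every $T\ge1$, ClippedDesign$(D,1)$ satisfies*

$$\mathbb ES_T\le Cn^2\lambda_0 .$$

*It also satisfies $\mathbb ER_T\le Cn\sqrt T$ and, if $\Delta>0$, $\ \mathbb ER_T\le C\frac{n^2}\Delta\ln(e+T\Delta^2/n^2)$.*

The cumulative rates $n\sqrt T$ and $n^2\ln T/\Delta$ are known separately [Wang, 2026; Ito and Takemura, 2023]. We include them to show that, in expectation, an optimal sum of squares is compatible with both.

**Theorem 3.3.** *(Upper Bound for the Sphere) For $T\ge1$ and $0<\delta\le1/8$,*

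$$B^*(\mathbb S,T,\delta)\le C\Big(n^2\lambda_0+\frac{nL\lambda}{\sqrt{1+\lambda}}\Big).$$

*If $\lambda\ge1$ and $L\ge n\sqrt\lambda$, then for each $\kappa\in[1,\sqrt\lambda]$ some algorithm achieves $(C\kappa nL,\ CnL\lambda/\kappa)$ on $\mathbb S$. These algorithms use $T$ and $\delta$.*

### 3.3 Lower Bounds

All three lower bounds hold for every $n\ge2$, $T\ge1$ and $0<\delta\le1/8$.

**Theorem 3.4.** *(Dimension Lower Bound) Let $D=\mathbb S$, let $\mu$ be uniform on $\frac12\mathbb S$, and let the costs be binary. Every algorithm satisfies*

$$\mathrm{Prob}\big(S_T\ge2^{-17}n^2\lambda_0\big)\ge1/7 .$$

*Hence $\mathbb ES_T\ge cn^2\lambda_0$ and $B^*(\mathbb S,T,\delta)\ge2^{-17}n^2\lambda_0$.*

Our main example is the convex body

$$D_n^\star=\mathrm{conv}\left(\{0\}\cup\Big\{\frac{e_i+4^{-j}e_n}{j!}:\ 1\le i\le n-1,\ j\ge1\Big\}\right).$$

**Theorem 3.5.** *(Confidence Lower Bound)*

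$$B^*(D_n^\star,T,\delta)\ge\frac{c\,nL\lambda}{\ln(e+\lambda)} .$$

**Theorem 3.6.** *(Trade-off on the Sphere) If an algorithm achieves $(A,B)$ on $\mathbb S$, with $A,B>0$, then*

$$AB\ge2^{-16}(n-1)^2L^2\ln\frac T{\lceil2^{10}A\rceil}.$$

*Consequently, $B^*(\mathbb S,T,\delta)\ge c\,nL\lambda/\sqrt{1+\lambda}$.*

Together, these theorems give, up to absolute constants,

$$\sup_DB^*(D,T,\delta)\asymp n^2\lambda_0+\frac{nL\lambda}{\ln(e+\lambda)},\qquad B^*(\mathbb S,T,\delta)\asymp n^2\lambda_0+\frac{nL\lambda}{\sqrt{1+\lambda}} .$$

## 4 Upper Bound Analysis

Theorems 3.1 and 3.2 rest on three lemmas, proved in the Appendix. The first describes a single phase.

**Lemma 4.1.** *(One Phase) Suppose Phase$(g,\varepsilon,m)$ returns $\widehat\mu$.*

*(a) There is a random variable $X\ge0$, determined by the end of the phase, such that*

$$|(\widehat\mu-\mu)\cdot x|\le\xi\,g(x)\ \text{ on }D,\qquad\text{where }\xi^2=\frac{2n^2+4nX}m .$$

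*Given the history before the phase, $\mathrm{Prob}(X>u)\le e^{-u}$ for all $u\ge0$.*

*(b) If $r_\mu\le\alpha g$ on $D$, the squared regrets of the phase sum to at most*

$$m\big(4+\alpha^2+2\alpha^2(\min\nolimits_Dg/\varepsilon)^2\big).$$

Say that phase $k$ of ClippedDesign *succeeds* if $|(\widehat\mu_k-\mu)\cdot x|\le g_k(x)/16$ on $D$. If $X\le14s_k$, then $\xi^2\le56/2^{14}<1/256$. So, given the past, phase $k$ fails with probability at most $e^{-14s_k}$.

We measure the error of the guess $g_k$ by its multiplicative distance from $g_k^*=r_\mu+\varepsilon_k$:

$$\Phi_k=\max_{x\in D}\ \max\left\{\frac{g_k(x)}{g_k^*(x)},\frac{g_k^*(x)}{g_k(x)}\right\}.$$

Since $1\le g_1^*\le3$, we have $\Phi_1\le2$.

**Lemma 4.2.** *(Recovery) Always $\Phi_{k+1}\le4\Phi_k$. If phase $k$ succeeds, then $\Phi_{k+1}\le\max\{2,\Phi_k/2\}$.*

Let $a_k=1/16$ if phase $k$ succeeds, and $a_k=256$ otherwise. Define

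$$W_1=1,\qquad W_{k+1}=1+a_kW_k .$$

Lemma 4.2 gives $(\Phi_k/2)^4\le W_k$ by induction. Let $Q_k$ be the sum of squared regrets in phase $k$. We have $r_\mu\le\Phi_kg_k$ and $\min g_k\le g_k(x^*)\le\Phi_k\varepsilon_k$, so Lemma 4.1(b) gives

$$Q_k\le7m_k\Phi_k^4\le112\,m_kW_k. \tag{1}$$

**Lemma 4.3.** *(Amplification) For every $K\ge1$, $\ \mathbb EW_K\le4/3$ and*

$$\mathrm{Prob}\Big(\sum_{k\le K}W_k>3K\Big)\le(2K)^{-s_K}.$$

*Proof of Theorem 3.1.* The choice of $s_K$ gives $(2K)^{-s_K}\le\delta/(2K)$. Take a union bound over $K=1,2,4,\dots$. With probability at least $1-\delta$, we then have $\sum_{k\le K}W_k\le6K$ for every integer $K\ge1$. Since $m_k$ is nonincreasing, (1) and summation by parts give

$$\sum_{k\le K}Q_k\le672\sum_{k\le K}m_k\le C\Big(n^2K+\frac{nLK}{\ln(e+K)}\Big). \tag{2}$$

If $T\le n(n+L)$, then $T\le2n^2$ or $T\le2nL$. In either case the claimed bound follows from $S_T\le4T$.

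Otherwise, let $K$ be the number of phases begun by round $T$. Since $\ln(2k)\le2^{k-1}$, phase $k$ has length $2m_k4^{k-1}\ge2^kn(n+L)$. Therefore

$$K\le1+\log_2\frac T{n(n+L)}\le C\min\{\lambda_0,\lambda\}.$$

Substitute this into (2), using that $x/\ln(e+x)$ is increasing. □

*Proof of Theorem 3.2.* Now phase $k$ has length $N_k\asymp n^24^k$, and $\mathbb EQ_k\le Cn^2$ by (1) and Lemma 4.3. The number $K$ of phases begun by round $T$ satisfies $2^K\le C(1+\sqrt T/n)$.

For $T>n^2$, this gives $\mathbb ES_T\le Cn^2\lambda_0$. The cumulative regret in phase $k$ is at most $\sqrt{N_kQ_k}$, which has expectation at most $Cn^22^k$. Summing gives $\mathbb ER_T\le Cn\sqrt T$. For $T\le n^2$, both bounds follow from $r_\mu\le2$.

If $\Delta>0$, then by continuity every point played has regret either $0$ or at least $\Delta$. The regret in phase $k$ is then also at most $Q_k/\Delta$. Summing $Cn^2\min\{2^k,1/\Delta\}$ over $k\le K$ gives the last bound. □

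On the sphere we use a simpler guess. Fix an integer $m\ge n^2$, set $\widehat\mu_0=0$, and let

$$\widehat\mu_k=\text{Phase}(g_k,\varepsilon_k,m),\qquad g_k(x)=\widehat\mu_{k-1}\cdot x+\|\widehat\mu_{k-1}\|+\varepsilon_k . \tag{3}$$

**Lemma 4.4.** *(Sphere) Let $K$ be the number of phases of (3) begun by round $T$, and let $\theta=\ln(2K/\delta)$. On $\mathbb S$, this algorithm achieves*

$$A=C\Big(m+\frac{n^2\theta^2}m\Big),\qquad B=C\Big(mK+\frac{n^2\theta^2}m\Big).$$

*Proof of Theorem 3.3.* The phase lengths give $K\le2+\log_4(1+T/m)$.

For the first claim we may again assume $T>n(n+L)$, so that $\lambda_0,\lambda\ge\ln2$. Take $m=\lceil n^2+nL/\sqrt\lambda\rceil$. Then $K\le C\min\{\lambda_0,\lambda\}$, and so

$$mK\le C(n^2\lambda_0+nL\sqrt\lambda),\qquad \frac{n^2\theta^2}m\le2nL\sqrt\lambda+2\ln^2(2K)\le2nL\sqrt\lambda+CK .$$

For the second claim take $m=\lceil nL/\kappa\rceil\ge n^2$. Then $K\le C\lambda$, and $\theta\le CL$ because $L\ge\sqrt\lambda$. Lemma 4.4 gives $A\le C\kappa nL$ and $B\le CnL(\lambda/\kappa+\kappa)$. Finally, $\kappa\le\lambda/\kappa$. □

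## 5 Lower Bound Analysis

We use two lemmas, also proved in the Appendix. The first bounds the cumulative regret at every time under a single prior.

**Lemma 5.1.** *In the setting of Theorem 3.4, for every algorithm and every $t\le T$,*

$$\mathrm{Prob}\Big(R_t>\tfrac1{32}\min\{t,d\sqrt t\}\Big)\ge\tfrac14 .$$

*Proof of Theorem 3.4.* Let $E_t$ be the event in Lemma 5.1, and put $w_t=\min\{1,d^2/t\}$. Hardy's inequality (Theorem 6.2) gives

$$S_T\ge\frac14\sum_{t\le T}\Big(\frac{R_t}t\Big)^2\ge2^{-12}\sum_{t\le T}w_t\mathbf 1\{E_t\}.$$

The ratio $\sum_tw_t\mathbf 1\{E_t\}/\sum_tw_t$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. Finally,

$$\sum_{t\le T}w_t\ge\int_0^T\frac{d^2}{d^2+u}\,du\ge\frac{n^2\lambda_0}4 .$$

The bound on $B^*$ follows because $1/7>\delta$. □

The second lemma says that an alternative $\nu$ must be ruled out before a deadline, which depends on how strongly $\nu$ conflicts with $\mu$.

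Fix an algorithm achieving $(A,B)$, and a mean $\mu$. Let $\tau\in\{0,\dots,T\}$ be the largest $t$ such that $S_t\le B$ and $R_s\le\sqrt{As}$ for all $s\le t$, with regrets computed for $\mu$. In particular, on every run,

$$\sum_{s\le\tau}r_\mu(x_s)^2\le B. \tag{4}$$

**Lemma 5.2.** *(Deadline) Let $\gamma>0$. Suppose $(\nu\cdot x)^2\le1/2$ and $r_\mu(x)+r_\nu(x)\ge\gamma$ for all $x\in D$. If $4A/\gamma^2<T$, then*

$$\mathbb E_\mu\sum_{s\le\min\{\tau,\,4A/\gamma^2\}}\big((\nu-\mu)\cdot x_s\big)^2\ge\frac L4 .$$

The body $D_n^\star$ is built so that these tests can share very little of their cost. Decisions at levels coarser than $j$ give geometrically less information about the $j$th alternative per unit of squared regret. Decisions at finer levels are cheap, but gather information too slowly to meet the deadline.

*Proof of Theorem 3.5.* Suppose an algorithm achieves $(B,B)$. Write a point of $D_n^\star$ as $x=(y,h)$, with $y\in\mathbb R_+^d$, and let $u=\sum_iy_i$. Then $u\le1$ and $0\le h\le1/4$. Put $\gamma_j=4^{-j}/j!$. For all $j\ge1$ and $x\in D_n^\star$,

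$$4^{-j}u\le h+\frac{\gamma_j}{j+1}. \tag{5}$$

Indeed, a generator of level at most $j$ has $4^{-j}u\le h$, and one of higher level has $u\le1/(j+1)!$. The inequality holds at $0$ and passes to the convex hull.

Take $\mu=e_n$, so that $r_\mu(x)=h$. Fix an integer $J\ge1$, and consider the $dJ$ alternatives

$$\nu_{ij}=e_n-2\cdot4^{-j}e_i,\qquad 1\le i\le d,\quad J<j\le2J .$$

Each has $|\nu_{ij}\cdot x|\le1/4$ on $D_n^\star$, and has mean cost $-\gamma_j$ at the generator indexed by $(i,j)$. By (5), and since $j\ge2$,

$$r_\mu(x)+r_{\nu_{ij}}(x)\ge2h-2\cdot4^{-j}y_i+\gamma_j\ge\gamma_j/3 .$$

Suppose $36B/\gamma_{2J}^2<T$. Then Lemma 5.2 applies to every alternative. Sum its conclusions, using $\sum_iy_i^2\le u^2$ and writing $u_s$ for the value of $u$ at $x_s$:

$$\frac{dJL}4\le\mathbb E_\mu\sum_{j=J+1}^{2J}\ \sum_{s\le\min\{\tau,\,36B/\gamma_j^2\}}4\,(4^{-j}u_s)^2 .$$

By (5), each pair $(j,s)$ satisfies

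$$4^{-j}u_s\le2r_\mu(x_s)\qquad\text{or}\qquad4^{-j}u_s\le2\gamma_j/J .$$

For fixed $s$, the terms of the first kind form a geometric series with sum at most $16\cdot\frac{16}{15}r_\mu(x_s)^2$. By (4), they contribute at most $18B$ in all. For fixed $j$, the terms of the second kind contribute at most $(36B/\gamma_j^2)(16\gamma_j^2/J^2)$, so they total at most $576B/J$. Hence $dJL/4\le594B$.

We have shown that, for every $J\ge1$, either $B\ge dJL/2400$ or $B\ge T\gamma_{2J}^2/36$. Since $\gamma_{2J}\ge(8J)^{-2J}$ and $T=nL(e^\lambda-1)$,

$$B\ge c\,nL\min\big\{J,\ (e^\lambda-1)(8J)^{-4J}\big\}.$$

If $\lambda\le100$, the choice $J=1$ gives $B\ge c\,nL\lambda$. Otherwise take $J=\lfloor\lambda/(8\ln\lambda)\rfloor\ge2$. Then $(8J)^{4J}\le e^{\lambda/2}$, and $(e^\lambda-1)e^{-\lambda/2}\ge\lambda\ge J$. The minimum equals $J$, which proves the theorem. □

*Proof of Theorem 3.6.* Take $\mu=-e_n/2$, so that $r_\mu(x)=\|x-e_n\|^2/4$. Fix an integer $t$ with $2^{10}A\le t<T$, and set

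$$\rho^2=32\sqrt{A/t}\le1,\qquad\nu_i=-\tfrac12(e_n+\rho e_i),\quad1\le i\le d .$$

Then $\|\nu_i\|^2\le1/2$. Using $\sqrt{1+\rho^2}\ge1+0.4\rho^2$ and $\sqrt{4+\rho^2}\le2+\rho^2/4$, we get

$$r_\mu(x)+r_{\nu_i}(x)\ge\|\mu\|+\|\nu_i\|-\|\mu+\nu_i\|\ge\rho^2/16 .$$

With $\gamma=\rho^2/16$, the deadline $4A/\gamma^2$ equals $t$. Moreover, $\sum_i((\nu_i-\mu)\cdot x)^2\le\rho^2r_\mu(x)$. Summing Lemma 5.2 over $i$ gives

$$\mathbb E_\mu R_{\min\{\tau,t\}}\ge\frac{dL}{4\rho^2}=\frac{dL}{128}\sqrt{\frac tA}.$$

Apply Hardy's inequality to the sequence $r_\mu(x_s)\mathbf 1\{s\le\tau\}$. By (4) and Jensen's inequality,

$$4B\ge\sum_{t\le T}\Big(\frac{\mathbb E_\mu R_{\min\{\tau,t\}}}t\Big)^2\ge\frac{d^2L^2}{2^{14}A}\sum_{2^{10}A\le t<T}\frac1t .$$

This proves the first claim.

For the second, suppose an algorithm achieves $(B,B)$ with $B\le2^{-20}nL\lambda/\sqrt{1+\lambda}$. Theorem 3.4 gives $B\ge2^{-18}$, so $\lceil2^{10}B\rceil\le2^{19}B$. Also

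$$T=nL(e^\lambda-1)\ge nL\lambda e^{\lambda/2}\ge2^{20}Be^{\lambda/2}.$$

The logarithm in the first claim is therefore at least $(1+\lambda)/2$. It follows that $B\ge2^{-10}nL\sqrt{1+\lambda}$, a contradiction. □

# Appendix

## 6 Standard Tools

**Theorem 6.1** (Kiefer and Wolfowitz [1960]; see Lattimore and Szepesvári [2020, Theorem 21.1]). *Let $G\subset\mathbb R^n$ be compact and span $\mathbb R^n$. There is a distribution $\pi$ on at most $n(n+1)/2$ points of $G$ such that $M=\sum_y\pi(y)yy^\dagger$ is invertible and $x^\dagger M^{-1}x\le n$ on $G$.*

**Theorem 6.2** (Hardy; see Hardy et al. [1952, Theorem 326]). *For nonnegative numbers $r_1,\dots,r_T$,*

$$\sum_{t\le T}\Big(\frac1t\sum_{s\le t}r_s\Big)^2\le4\sum_{t\le T}r_t^2 .$$

Let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli distributions with parameters $p$ and $q$.

**Lemma 6.3.** *Let $\tau\in\{0,\dots,T\}$ be such that each event $\{\tau\ge s\}$ is determined by $x_1,\dots,x_s$. Suppose $(\nu\cdot x)^2\le1/2$ on $D$. Then, for $1\le t\le T$,*

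$$\mathrm{kl}\big(\mathbb P_\mu(\tau\ge t),\mathbb P_\nu(\tau\ge t)\big)\le2\,\mathbb E_\mu\sum_{s\le\min\{\tau,t-1\}}\big((\mu-\nu)\cdot x_s\big)^2 .$$

*Proof.* Record $x_1,\ell_1,x_2,\dots$, stopping just after the first $x_s$ with $s=t$ or $\tau<s$. The record determines whether $\tau\ge t$, and contains exactly the costs with $s\le\min\{\tau,t-1\}$.

Given the past, each decision has the same law under both problems. The relative entropy between $\pm1$-valued variables with means $a$ and $b$ is at most their $\chi^2$ divergence, $(a-b)^2/(1-b^2)$. The chain rule and the data processing inequality give the result. □

## 7 Upper Bound Proofs

### 7.1 Proof of Lemma 4.1

Condition on the history before the phase, which fixes all its decisions. With sums over the phase, put

$$V=\sum_tx_tx_t^\dagger,\qquad Z=V^{-1/2}\sum_t(\ell_t-\mu\cdot x_t)x_t .$$

Then $V\succeq mM$ and $\widehat\mu-\mu=V^{-1/2}Z$. Hence

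$$|(\widehat\mu-\mu)\cdot x|\le\|Z\|\sqrt{x^\dagger V^{-1}x}\le\|Z\|\sqrt{n/m}\;g(x).$$

Applying Hoeffding's lemma on each round gives $\mathbb Ee^{v\cdot Z}\le e^{\|v\|^2/2}$ for all $v$. Averaging over $v\sim N(0,I/2)$ gives $\mathbb Ee^{\|Z\|^2/4}\le2^{n/2}\le e^{n/2}$. Part (a) follows from Markov's inequality, with $X=\max\{0,\|Z\|^2/4-n/2\}$.

For (b), Step 2 contributes at most

$$\sum_{y\in\mathrm{supp}\,\pi}\Big(\frac{m\pi(y)}{g(y)^2}+1\Big)r_\mu(y)^2\le\alpha^2m+4n^2\le(\alpha^2+4)m .$$

Step 3 lasts at most $2m/\varepsilon^2$ rounds, each with regret at most $\alpha\min g$. □

### 7.2 Proof of Lemma 4.2

Write $\Phi=\Phi_k$. Since $g_k^*/2\le g_{k+1}^*\le g_k^*$,

$$g_{k+1}^*/\Phi\le g_k\le2\Phi\,g_{k+1}^* . \tag{6}$$

Together with $g_k/4\le g_{k+1}\le2g_k$, this proves $\Phi_{k+1}\le4\Phi$.

Now suppose phase $k$ succeeds. Then $\mu\cdot x\le U_k(x)\le\mu\cdot x+g_k(x)/8$ on $D$. In particular, $\min U_k$ lies between $\mu\cdot x^*$ and $\mu\cdot x^*+g_k(x^*)/8$. Therefore

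$$g_{k+1}^*(x)-\frac{g_k(x^*)}8\le h_k(x)\le g_{k+1}^*(x)+\frac{g_k(x)}8 .$$

By (6), $g_k(x)\le2\Phi g_{k+1}^*(x)$ and $g_k(x^*)\le2\Phi\varepsilon_{k+1}\le2\Phi h_k(x)$. So $h_k$ and $g^*_{k+1}$ are within a factor

$$1+\Phi/4\le\max\{2,\Phi/2\}$$

of each other. After clipping,

$$\min\{h_k,2g_k\}\le g_{k+1}\le\max\{h_k,g_k/4\}.$$

By (6) again, $2g_k\ge(2/\Phi)g_{k+1}^*$ and $g_k/4\le(\Phi/2)g_{k+1}^*$. The claim follows. □

### 7.3 Proof of Lemma 4.3

First consider the recursion for $W_k$ when phases fail independently with probability $p=e^{-14}$. Then

$$\mathbb Ea_k^2\le2^{-8}+2^{16}p\le1/16,\qquad\bar a:=\mathbb Ea_k\le1/4 .$$

Since $a_k$ is independent of $W_k$, induction gives $(\mathbb EW_k^2)^{1/2}\le4/3$. The martingale $H_K=\sum_{k\le K}(a_k-\bar a)W_k$ therefore has $\mathbb EH_K^2\le K/9$. Summing the recursion gives

$$\sum_{k\le K}W_k\le K+\frac14\sum_{k\le K}W_k+H_K .$$

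Call a set of failures *bad* if it makes $\sum_{k\le K}W_k>3K$. A bad set forces $H_K>K$. By Chebyshev's inequality, the set of failures is bad with probability at most $1/(9K)\le1/(2K)$.

Every superset of a bad set is bad, so we can use a standard amplification for increasing events [Grimmett, 1999, Chapter 2]. For an integer $s\ge1$, a random set with independent inclusion probabilities $p^s$ is distributed as the intersection of $s$ independent random sets with inclusion probabilities $p$. If the intersection is bad, all $s$ sets are bad. This has probability at most $(2K)^{-s}$.

In the algorithm, each phase $k\le K$ fails with conditional probability at most $p^{s_k}\le p^{s_K}\le p$. By sequential coupling, its failures are stochastically dominated by independent failures of probability $p^{s_K}$. Each $W_k$ is increasing in the set of failures, so both claims follow. □

### 7.4 Proof of Lemma 4.4

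Assume $\mu\ne0$, since otherwise there is no regret. Let $\xi_k$ and $X_k$ be the variables of Lemma 4.1(a) for phase $k$, and put

$$z_k=\widehat\mu_k-\mu,\qquad b_k=\|\widehat\mu_k\|,\qquad Y=\max\{1,\xi_1^2,\dots,\xi_{K-1}^2\}.$$

*Estimation error.* Since $\pm z_k\cdot x\le\xi_kg_k(x)$ for every unit vector $x$,

$$\|\pm z_k-\xi_k\widehat\mu_{k-1}\|\le\xi_k(b_{k-1}+\varepsilon_k).$$

Averaging the squares of these two inequalities gives

$$\|z_k\|^2\le\xi_k^2\,\varepsilon_k(2b_{k-1}+\varepsilon_k). \tag{7}$$

For $k<K$, the inequality $\sqrt{uv}\le2u+v/8$ then gives $b_k\le\|\mu\|+b_{k-1}/4+\frac{17}8Y\varepsilon_k$. By induction from $b_0=0$,

$$b_k\le2\|\mu\|+5Y\varepsilon_k. \tag{8}$$

*Regret of each phase.* On $\mathbb S$, every vector $\nu$ satisfies $2\|\nu\|r_\nu(x)=\big\|\,\|\nu\|x+\nu\,\big\|^2$. By the triangle inequality,

$$r_\mu(x)\le\frac{2\|\nu\|}{\|\mu\|}r_\nu(x)+\frac{4\|\nu-\mu\|^2}{\|\mu\|}. \tag{9}$$

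We bound $Q_k$, for $k\le K$, in three cases.

- Phases 1 and 2 last $10m$ rounds, and contribute at most $40m$.
- If $Y\varepsilon_k>\|\mu\|$, then $Q_k\le8m\|\mu\|^2/\varepsilon_k^2<8mY^2$. These bounds form a geometric series, so such phases contribute at most $11mY^2$ in all.
- If $k\ge3$ and $Y\varepsilon_k\le\|\mu\|$, then (8) gives $b_{k-1}\le12\|\mu\|$ and $b_{k-2}\le22\|\mu\|$. By (7), $\|z_{k-1}\|^2\le92\,\xi_{k-1}^2\varepsilon_k\|\mu\|$. Applying (9) with $\nu=\widehat\mu_{k-1}$ gives $r_\mu\le368(1+\xi_{k-1}^2)g_k$. Since $\min g_k=\varepsilon_k$, Lemma 4.1(b) gives $Q_k\le Cm(1+\xi_{k-1}^4)$.

In every case $Q_k\le CmY^2$. The phase lengths $N_k$ grow by a factor of four, so at a time $t$ in phase $k\ge2$,

$$R_t\le\sum_{i\le k}\sqrt{N_iQ_i}\le CY\sqrt{mt}.$$

In phase 1, the same bound follows from $R_t\le2t$ and $t\le2m$. Since $Y^2\le1+\sum_{k<K}\xi_k^4$, we conclude that

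$$R_t\le CY\sqrt{mt}\ \ (t\le T),\qquad S_T\le Cm\Big(K+\sum_{k<K}\xi_k^4\Big). \tag{10}$$

*Concentration.* With probability at least $1-\delta/2$, we have $X_k\le\theta$ for all $k<K$. Using $e^y\le1+ye^y$ and the exponential tail of $X_k$, conditionally on the past,

$$\mathbb E\exp\frac{\min\{X_k,\theta\}^2}{2\theta}\le1+\frac{\mathbb E\,X_k^2e^{X_k/2}}{2\theta}\le1+\frac8\theta .$$

Multiply these bounds and apply Markov's inequality. It follows that $\sum_{k<K}\min\{X_k,\theta\}^2\le16K+2\theta^2$, except with probability $e^{-\theta}\le\delta/2$.

Since $m\ge n^2$, we have $\xi_k^2\le2+4nX_k/m$. When both events hold,

$$mY^2\le C\Big(m+\frac{n^2\theta^2}m\Big),\qquad m\sum_{k<K}\xi_k^4\le C\Big(mK+\frac{n^2\theta^2}m\Big).$$

Substituting into (10) completes the proof. □

## 8 Lower Bound Proofs

### 8.1 Proof of Lemma 5.1

Write $\mu=-y/2$, with $y$ uniform on $\mathbb S$, so that $r_\mu(x)=\|x-y\|^2/4$. Put

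$$\rho^2=\min\{1,d/\sqrt t\},\qquad a=t\rho^2/32 .$$

Given $y$, let $v$ be a uniform unit vector orthogonal to $y$, and let $\nu=-(y+\rho v)/2$. Then $\|\nu\|^2\le1/2$.

Let $E$ be the event that the regret $R_t$, computed for $\mu$, is at most $a$. Let $p$ and $q$ be the averages of $\mathbb P_\mu(E)$ and $\mathbb P_\nu(E)$ over $(y,v)$. We must show that $p\le3/4$.

Apply Lemma 6.3 with $\tau$ the largest $s\le T$ for which $R_s\le a$, so that $E=\{\tau\ge t\}$. Neither $\mathbb P_\mu$ nor $\tau$ depends on $v$, and

$$\mathbb E_v(v\cdot x)^2\le\|x-y\|^2/d=4r_\mu(x)/d .$$

By the joint convexity of relative entropy,

$$\mathrm{kl}(p,q)\le\frac{2\rho^2a}d=\frac{t\rho^4}{16d}\le\frac d{16}. \tag{11}$$

Next we bound $q$. By orthogonal invariance, given $\nu$, the vector $y$ is uniform on $\{y\in\mathbb S:-2\nu\cdot y=1\}$. This is a $(d-1)$-dimensional sphere of radius $\rho'=\rho/\sqrt{1+\rho^2}$. Given $\nu$, a run under $\mathbb P_\nu$ is independent of $y$.

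On $E$, the average $\bar x$ of the first $t$ decisions satisfies

$$\|\bar x-y\|^2\le4a/t=\rho^2/8\le(\rho'/2)^2 .$$

This confines $y$ to a cap of angular radius at most $\pi/6$. For $d=1$, such a cap holds at most one of the two points. For $d\ge2$, its normalized measure is at most

$$\frac{\int_0^{1/2}u^{d-2}(1-u^2)^{-1/2}\,du}{2\int_0^1u^{d-2}(1-u^2)^{-1/2}\,du}\le2^{-d},$$

as one sees by substituting $u/2$ for $u$ in the numerator. Thus $q\le2^{-d}$ for every $d\ge1$.

If $p>3/4$, then $\mathrm{kl}(p,q)\ge\mathrm{kl}(3/4,2^{-d})$. This is at least $0.13$ for $d=1$, and at least $\frac34d\ln2-0.57$ for $d\ge2$. In both cases it exceeds $d/16$, contradicting (11). □

### 8.2 Proof of Lemma 5.2

Let $t=\lfloor4A/\gamma^2\rfloor+1\le T$. The algorithm's guarantee under $\mu$ gives $\mathbb P_\mu(\tau\ge t)\ge1-\delta$.

On the event $\{\tau\ge t\}$, the first $t$ decisions have regret at most $\sqrt{At}$ for $\mu$. Their regret for $\nu$ is then at least $\gamma t-\sqrt{At}$, which exceeds $\sqrt{At}$ by the choice of $t$. The guarantee under $\nu$ therefore gives $\mathbb P_\nu(\tau\ge t)\le\delta$.

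For $\delta\le1/8$,

$$\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac L2 .$$

Since $t-1\le4A/\gamma^2$, Lemma 6.3 gives the claim. □
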